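# Dynamics on Routing Games: the Exact Role of Strong Dispute Wheels and the Complexity of Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one target game, the nodes of a network repeatedly change their next hop to obtain a better route to a common destination. Brihaye, Geeraerts, Hallet, Monmege and Quoitin proved that a strong dispute wheel (SDW) prevents the concurrent dynamics from terminating. They also stated that, for next-hop preferences, the absence of an SDW characterises fair termination. We determine what SDWs characterise in every one target game: there is no SDW if and only if each concurrent improving update can be carried out as a sequence of individual improving updates. For isotone games, which include next-hop preferences without filters, we obtain exact structural conditions for termination of the concurrent dynamics and for fair termination of its best-reply version. For next-hop preferences with filters, both implications of the earlier characterisation fail. We prove that termination and fair termination of all four positional dynamics are then PSPACE-complete, even for SDW-free games with explicit preference lists of constant size.

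## 1 Introduction

Games played on graphs are a natural model of interdomain routing. Each node is a player, a strategy is a choice of next hop, and each player ranks his routes to a fixed target. Players who keep improving their routes generate a *dynamics*, and the basic question is whether it terminates.

The standard example has two nodes, each linked to the target and each preferring to go through the other. If they move one at a time, they reach an equilibrium. If they leave their direct links together, they create a loop, fall back together, and can repeat this forever. The oscillation is thus caused by concurrency alone. The example is the smallest *dispute wheel*, a pattern whose absence guarantees convergence [7].

Brihaye et al. [1] study such questions in *one target games* (1TGs). They introduce *strong* dispute wheels and show that an SDW prevents the concurrent dynamics $\mathsf{PC}$ from terminating [1, Theorem 13]. Their main routing theorem [1, Theorem 14] concerns *neighbour* games (N1TGs), where permitted routes are ranked by next hop. It states that $\mathsf{PC}$ fairly terminates for such a game exactly when there is no SDW. They leave open the search for an exact condition for *safety*, that is, fair termination of the best-reply dynamics $\mathsf{bPC}$.

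As stated, that characterisation fails in both directions (Examples 1 and 2). We replace it with three results.

- **All 1TGs** (Section 3). There is no SDW if and only if every concurrent update can be serialised. Hence $\mathsf{PC}$ terminates if and only if there is no SDW and the one-step dynamics terminates (Theorem 3). No next-hop assumption is needed.
- **Isotone 1TGs** (Section 4). This class includes the N1TGs without filters. Here $\mathsf{PC}$ terminates if and only if there is no SDW (Theorem 8). The game is safe if and only if the graph of favourite next hops is acyclic (Theorem 9), which answers the open question for this class.
- **N1TGs with filters** (Section 5). Termination and fair termination are PSPACE-complete for each positional dynamics of [1], even without SDWs and with preference lists of constant size (Theorem 11). Unless NP = PSPACE, no efficiently verifiable forbidden pattern can therefore repair [1, Theorem 14] or answer the open question in general.

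Exact conditions are known for other notions of convergence: safety under every filtering [3], and safety with spurious updates [13]. Theorem 3 has an analogue in Boolean networks, where Noual [10] sequentialises synchronous transitions in the absence of critical cycles. Theorem 9 is a converse, for isotone games, of the result of Sami et al. [11] that safety forces a unique stable routing.

The PSPACE-hardness of routing convergence as such is not new. Fabrikant and Papadimitriou [4] proved it for general path preferences in their model of the Border Gateway Protocol (BGP). Chiesa et al. [2] simulate Turing machines by routers under assumptions on message timing. For next-hop preferences with filters, Laekhanukit et al. [9] prove NP-hardness of a static problem about stable trees. To our knowledge, Theorem 11 is the first PSPACE lower bound for next-hop rankings with explicit lists of constant size and no timing assumption. It also covers better replies and unfair schedules.

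All our results concern the game model of [1], in which players see the current routes and there are no message queues. The proofs of two auxiliary lemmas are given in the Appendix.

## 2 Preliminaries

**One target games.** We follow [1]. A 1TG $\mathcal G$ is played on a finite directed graph $(V,E)$ with a single terminal state $v_\bot$. Every other state $v$ is a player. He has a set of *permitted* simple paths from $v$ to $v_\bot$, and all his other plays are *forbidden*. His preference is a total preorder $\preceq_v$. We require that:

- (a) the forbidden plays of a player are equivalent, and strictly worse than his permitted paths;
- (b) equivalent permitted paths of a player have the same next hop;
- (c) suffixes of permitted paths are permitted.

The game is an N1TG if any two permitted paths of a player with the same next hop are equivalent. It is *unfiltered* if all simple paths to $v_\bot$ are permitted. A *subgame* is obtained by deleting edges, leaving at least one to each player.

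**Profiles and dynamics.** A profile $\sigma$ selects a successor $\sigma(v)$ for each player $v$. The play it generates from $v$ is the *outcome* $O_\sigma(v)$. We write $\sigma[v\to w]$ for the profile in which $v$ selects $w$ instead. The *option* of $v$ via $w$ is $O_{\sigma[v\to w]}(v)$. A permitted option via $w$ is simple, so it equals $vO_\sigma(w)$.

A move of $v$ to $w$ is *improving* if this option is strictly better than $O_\sigma(v)$. By (a), the option is then permitted. The move is a *best reply* if, in addition, $v$ has no better option. By (b), a player who can improve has exactly one best reply.

A step of $\mathsf{P1}$ is one improving move. In a step $\sigma\xrightarrow{\mathsf{PC}}\tau$, a nonempty set of players move at once, and each move, taken alone, is improving in $\sigma$. The dynamics $\mathsf{bP1}$ and $\mathsf{bPC}$ are the restrictions to best replies. An *equilibrium* is a profile where nobody can improve.

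A dynamics *terminates* if it has no infinite path. An infinite path is *fair* if each player either moves infinitely often or is infinitely often unable to improve. A dynamics *fairly terminates* if it has no fair infinite path.

**Strong dispute wheels.** A *dispute wheel* consists of *pivots* $u_1,\dots,u_k$, permitted paths $\pi_i$ from $u_i$ (the *spokes*), and paths $h_i$ starting in $u_i$ (the *rims*). With indices modulo $k$, each $h_i\pi_{i+1}$ must be permitted and satisfy $\pi_i\prec_{u_i}h_i\pi_{i+1}$. The wheel is *strong* if:

- the rims are pairwise disjoint;
- each spoke $\pi_i$ meets the rims only in $u_i$;
- two spokes that meet coincide from that state on.

This is the definition of [1], with the disjointness conditions spelled out as in its appendix.

**Example 1 (an SDW, yet fair termination).** This is a variant of a game in the appendix of [1]. Take a cycle $v_1\to v_2\to v_3\to v_1$ and link each $v_i$ to $v_\bot$. Consider the unfiltered N1TG where $v_1$ and $v_2$ prefer their cycle edge and $v_3$ prefers $v_\bot$. The spokes $v_1v_\bot$, $v_2v_\bot$ and the rims $v_1$, $v_2v_3$ form an SDW. On a fair infinite path, $v_3$ would eventually select $v_\bot$ forever. After that, $v_2$ moves at most once, and then $v_1$ moves at most once. So $\mathsf{PC}$ fairly terminates.

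**Example 2 (no SDW, yet a fair cycle).** Take players $u_i,a_i$ for $i\in\mathbb Z_3$, and put
$$Q_i=a_i\,a_{i-1}\,u_{i-1}\,v_\bot .$$
The permitted paths, which also determine the edges, are
$$u_{i+1}v_\bot\prec u_{i+1}Q_i,\qquad Q_i\prec a_iu_iv_\bot .$$
This is an N1TG. Let $K_i$ be the profile where $u_i$ is the only $u$-player not selecting $v_\bot$, and $a_i$ is the only $a$-player not selecting the $u$-player of the same index. From $K_i$, the following moves are successively improving:

1. $u_{i+1}$ leaves $v_\bot$ and obtains his better path;
2. $u_i$, whose outcome is forbidden, moves to $v_\bot$;
3. $a_i$ moves to $u_i$;
4. $a_{i+1}$, whose outcome is forbidden, moves to $a_i$ and obtains $Q_{i+1}$.

They lead to $K_{i+1}$. Three such rounds form a cycle in which everybody moves.

Suppose there is an SDW. If $a_i$ is a pivot, its spoke is $Q_i$ and the next pivot is $u_i$. The better path of $u_i$ continues to $a_{i-1}$, so $a_{i-1}$ lies on a rim: that of $u_i$, or its own. It also lies on $Q_i$, a contradiction. If no $a$-player is a pivot, the pivot after $u_i$ is $u_{i+1}$. The rims $u_ia_{i-1}a_{i+1}$ and $u_{i+1}a_ia_{i-1}$ then intersect, again a contradiction.

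The proof of [1, Theorem 14] shortens wheels by splicing paths, but a spliced path may be forbidden, as happens here. Feamster et al. [5] observed a similar gap between oscillations and their *dispute rings*.

## 3 Serialisation: a simulation between dynamics graphs

A step $\sigma\xrightarrow{\mathsf{PC}}\tau$ is *serialisable* if its moves, performed once each in a suitable order, form a $\mathsf{P1}$ path from $\sigma$ to $\tau$.

**Theorem 3.** *For every 1TG $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ has no SDW;*
2. *every $\mathsf{PC}$ step is serialisable;*
3. *every $\mathsf{PC}$ step belongs to the transitive closure of $\mathsf{P1}$;*
4. *$\mathsf{PC}$ has no cycle of length two.*

*Consequently, $\mathsf{PC}$ terminates if and only if $\mathcal G$ has no SDW and $\mathsf{P1}$ terminates. If $\mathcal G$ has no SDW, then $\mathsf{PC}$ fairly terminates if and only if $\mathsf{P1}$ does.*

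The first lemma reads a wheel off a single profile. Such a wheel is automatically strong, so no splicing is needed.

**Lemma 4.** *Let $\sigma$ be a profile of a 1TG and $A$ a nonempty set of players. Suppose that, for every $u\in A$:*

- *$O_\sigma(u)$ is permitted and contains no other state of $A$;*
- *$u$ has a strictly better option in $\sigma$ that contains another state of $A$.*

*Then the game has an SDW.*

*Proof.* Fix such an option for each $u\in A$, and let $g(u)$ be the first state of $A$ after $u$ on it. The option follows $\sigma$ after its first edge, so it has the form $h_uO_\sigma(g(u))$. Take a cycle $u_1,\dots,u_k$ of the map $g$. The spokes $O_\sigma(u_i)$ and the rims $h_{u_i}$ form a dispute wheel.

Each spoke and each rim meets $A$ only in its first state. If $x\ne u_i$ lies on $h_{u_i}$, the first state of $A$ on $O_\sigma(x)$ is $u_{i+1}$. Hence $x$ lies on no other rim. If $x\neq u_j$ lies on the spoke of $u_j$, then $O_\sigma(x)$ avoids $A$. Hence $x$ lies on no rim. Finally, all spokes follow $\sigma$, so two spokes that meet coincide afterwards. ∎

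**Lemma 5.** *Let $\sigma\xrightarrow{\mathsf{PC}}\tau$ in a 1TG without SDW, and let $S$ be the set of players who move. Then $\tau[v\to\sigma(v)]\xrightarrow{\mathsf{P1}}\tau$ for some $v\in S$.*

*Proof.* For $v\in S$, let $N_v$ be his option via $\tau(v)$ in $\sigma$. It is permitted, and $O_\sigma(v)\prec_vN_v$. Let $A$ be the set of those $v\in S$ for which $O_\sigma(v)$ is permitted and contains no other state of $S$. By (c):

$(*)$ if a permitted path follows $\sigma$ and meets $S$, then its last state in $S$ belongs to $A$.

*Case $A\neq\emptyset$.* Suppose that, for every $v\in A$, the path $N_v$ contains another state of $S$. Applying $(*)$ to $N_v$ without its first state shows that $N_v$ contains another state of $A$. Lemma 4 then yields an SDW, which is excluded.

So, for some $v\in A$, neither $O_\sigma(v)$ nor $N_v$ contains another state of $S$. The other moves affect neither path. The move of $v$ is therefore still improving when it is made last.

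*Case $A=\emptyset$.* By $(*)$, for each $v\in S$ the outcome $O_\sigma(v)$ is forbidden, and $N_v$ contains no other state of $S$. In particular, $O_\tau(v)=N_v$. Let $R_v$ be the option of $v$ via $\sigma(v)$ in $\tau$.

If the conclusion fails, then $N_v\preceq_vR_v$ for all $v\in S$. Thus $R_v$ is permitted, and the preference is strict by (b). Moreover, $R_v$ contains another state of $S$, since otherwise it would equal the forbidden play $O_\sigma(v)$. Lemma 4, applied to $\tau$ and $S$, yields an SDW, a contradiction. ∎

*Proof of Theorem 3.* For $1\Rightarrow2$, use induction on the number of moving players. Lemma 5 provides the last move, and the remaining moves, if any, form a $\mathsf{PC}$ step from $\sigma$. The implication $2\Rightarrow3$ is immediate. For $2\Rightarrow4$, let $v$ move last in a serialisation of $\sigma\xrightarrow{\mathsf{PC}}\tau$. In $\tau$, returning to $\sigma(v)$ is strictly worse for $v$, so there is no step from $\tau$ to $\sigma$.

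Now suppose there is an SDW. As in [1, Theorem 13], we build a cycle of length two. Let $\sigma$ follow the spokes on their states, follow $h_i\pi_{i+1}$ on the non-pivot states of each $h_i$, and be arbitrary elsewhere. This is consistent because the wheel is strong. Obtain $\tau$ by letting each $u_i$ take the first edge of $h_i\pi_{i+1}$.

Each of these moves is improving in $\sigma$. In $\tau$, the rims form a loop, and each pivot recovers his spoke by moving back alone. Hence
$$\sigma\xrightarrow{\mathsf{PC}}\tau\xrightarrow{\mathsf{PC}}\sigma, \tag{1}$$
and condition 4 fails. A $\mathsf{P1}$ step never creates a loop, because the mover's new outcome reaches $v_\bot$. The loop of rims is present in $\tau$ but not in $\sigma$, so condition 3 fails too.

For the last two assertions, note that a (fair) infinite $\mathsf{P1}$ path is a (fair) infinite $\mathsf{PC}$ path. Conversely, without an SDW, an infinite $\mathsf{PC}$ path can be serialised. Serialisation keeps all its moves and all its profiles, so it preserves fairness. Together with (1), this proves both assertions. ∎

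## 4 Isotone games: exact conditions on the game graph

Theorem 3 becomes purely structural on any class where $\mathsf{P1}$ always terminates. We use a familiar condition, called isotonicity in algebraic routing [12] and closely related to policy consistency [6].

**Definition 6.** A 1TG is *isotone* if, for every edge $(v,w)$ between players and all simple paths $\pi,\pi'$ from $w$ to $v_\bot$ that avoid $v$,
$$\pi\preceq_w\pi'\quad\text{implies}\quad v\pi\preceq_vv\pi' .$$

Unfiltered N1TGs are isotone. So are unfiltered games that rank paths by total weight and break ties by next hop, even with negative weights. Let $d_v$ be the number of equivalence classes of permitted paths of $v$.

**Lemma 7.** *In an isotone 1TG, a $\mathsf{P1}$ step makes no player's outcome worse. Hence each player $v$ moves at most $d_v$ times on a $\mathsf{P1}$ path.*

*Proof.* Let $w$ move, from $\sigma$ to $\tau$, and let $v\ne w$. If $O_\sigma(v)$ avoids $w$ or is forbidden, there is nothing to prove. Otherwise, $O_\sigma(v)=hO_\sigma(w)$ and $O_\tau(v)=hO_\tau(w)$ for some $h$. Both are finite outcomes, hence simple. Apply Definition 6 to the states of $h$, from last to first. The bound follows because each move strictly improves the mover's outcome. ∎

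**Strong dispute wheels and link failures.** By Example 1, an SDW need not cause a fair oscillation in the game itself. It does cause one once suitable links fail.

**Theorem 8.** *For an isotone 1TG $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ has no SDW;*
2. *$\mathsf{PC}$ terminates for $\mathcal G$;*
3. *$\mathsf{PC}$ fairly terminates for every subgame of $\mathcal G$;*
4. *$\mathsf{bPC}$ fairly terminates for every subgame of $\mathcal G$.*

*When they hold, a $\mathsf{PC}$ path contains at most $\sum_vd_v$ individual moves. This is at most $|E|$ if $\mathcal G$ is also an N1TG.*

*Proof.* Theorem 3 and Lemma 7 give $1\Rightarrow2$ and the bound. Steps of a subgame are steps of $\mathcal G$, so $2\Rightarrow3$. Fair $\mathsf{bPC}$ paths are fair $\mathsf{PC}$ paths, so $3\Rightarrow4$.

Given an SDW, keep only the edges used by the two profiles in (1). Pivots then have two successors and all other players have one. In this subgame, (1) is a fair cycle of best replies. Thus $4\Rightarrow1$. ∎

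**An exact condition for safety.** Call a player *live* if he has a permitted path. By (b), the best permitted paths of a live player $v$ share a next hop $\operatorname{fav}(v)$. By (c), this next hop is live or equal to $v_\bot$. The edges $(v,\operatorname{fav}(v))$ form the *favourite graph*, a variant of the first-choice graph of [9]. The *routing* of a profile is the set of its permitted outcomes.

**Theorem 9.** *For an isotone 1TG, the following are equivalent:*

1. *$\mathsf{bPC}$ fairly terminates;*
2. *all equilibria have the same routing;*
3. *the favourite graph is acyclic.*

The first implication is the theorem of Sami et al. [11]; see also [8] and [1, Theorem 10]. We need it for routings rather than profiles, because a player with no permitted option is indifferent between his edges. Appendix A proves this form.

**Lemma 10.** *If $\mathsf{bPC}$ fairly terminates for a 1TG, then all equilibria have the same routing.*

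*Proof of Theorem 9.* Lemma 10 gives $1\Rightarrow2$.

Assume 2, and let $v$ be live. Start from a profile that gives $v$ one of his best paths, and run $\mathsf{P1}$. By Lemma 7, we reach an equilibrium where $v$ still has a best path. So the common routing gives every live player a best path. Following $\operatorname{fav}$ therefore always leads to $v_\bot$, which proves 3.

Assume 3, and let $\beta_v$ be the path from a live player $v$ to $v_\bot$ in the favourite graph. We show by induction on its length that it is a best path of $v$. This is clear if $w=\operatorname{fav}(v)$ is $v_\bot$. Otherwise, let $v\pi$ be a best path of $v$. Then $\pi\preceq_w\beta_w$ by induction, and both paths avoid $v$. Isotonicity gives $v\pi\preceq_v\beta_v$.

Suppose there is a fair infinite $\mathsf{bPC}$ path. We show, by the same induction, that each live $v$ eventually selects $\operatorname{fav}(v)$ forever. Once the later players of $\beta_v$ have settled, $\beta_v$ is permanently an option of $v$. While $v$ selects another edge, he can improve, and his best reply is $\operatorname{fav}(v)$. By fairness he takes it, and he never moves again. Players who are not live never move. So the path is finite, a contradiction. ∎

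In an unfiltered N1TG, $\operatorname{fav}(v)$ is the best-ranked successor from which $v_\bot$ can be reached without visiting $v$. Safety is then decidable in time polynomial in $|V|$, without listing any paths.

## 5 Next-hop routing with filters: the complexity of convergence

In this section, a game is given by its graph and the ranked lists of all its permitted paths.

**Theorem 11.** *For each of $\mathsf{P1}$, $\mathsf{bP1}$, $\mathsf{PC}$ and $\mathsf{bPC}$, both termination and fair termination are PSPACE-complete on 1TGs. They remain so on N1TGs without SDW in which every player has at most 3 successors and at most $2^{10}$ permitted paths, each with at most 30 edges.*

**Corollary 12.** *Unless NP = PSPACE, none of these eight properties is equivalent on N1TGs to the absence of a pattern that has polynomial size and can be verified in polynomial time.*

Indeed, such a pattern would place the complement of a PSPACE-complete problem in NP. The corollary applies to every polynomial-time recognisable family of forbidden minors in the sense of [1], finite or infinite, since a minor is certified by its sequence of deletions.

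We reduce from a problem on Boolean networks. A *paired network* has variables $1,\dots,n$, partitioned into pairs. Each variable $j$ has an *input pair* $p(j)=(j',j'')$ taken from this partition, and a function $f_j\colon\{0,1\}^2\to\{0,1\}$. These define a map $F$ on $\{0,1\}^n$ by
$$F(x)_j=f_j(x_{j'},x_{j''}).$$
The network is *persistent* if some $x$ satisfies $F^t(x)_1=1$ for all $t\ge0$. The next lemma is a routine encoding, proved in Appendix B.

**Lemma 13.** *Deciding whether a paired network is persistent is PSPACE-hard.*

The difficulty is that the dynamics may start in any profile and may delay any player indefinitely. We use Example 2 as a clock whose three phases can only occur in cyclic order. The variables are stored in three banks, with one cell for each truth value, as in the dual-rail encoding of asynchronous circuits. In phase $i$, bank $i$ is read, bank $i+1$ is written, and bank $i-1$ is erased. Each read also checks the corresponding erasure, which prevents the reuse of old values.

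**The arena.** Fix a paired network $F$. Clock and bank indices are taken modulo 3. The game $\mathcal G_F$ contains the players $u_i,a_i$, the edges of the paths $Q_i$ from Example 2, and the following further states and edges.

For each variable $j$, bit $b$ and *bank* $\ell\in\mathbb Z_3$, there is a *cell* $c=(j,b,\ell)$. It consists of three *cell players* $c,\bar c,m_c$, with edges
$$c\to m_c,\qquad c\to\bar c,\qquad \bar c\to m_c .$$
In a profile, or on a path through $c$, the cell is *clear* if $c\to m_c$ is used and *set* if $c\to\bar c$ is used.

For each pair $p$ and each $i$, the *chain* $C(p,i)$ lists, in a fixed order, the eight cells $(j,b,\ell)$ with $j\in p$ and $\ell\in\{i,i-1\}$. We define a state $s_i(c)$ for every cell $c$.

- If $c$ is in bank $i$ or $i-1$, then $s_i(c)$ is the next cell of its chain $C(p,i)$, or $a_i$ if $c$ is last.
- If $c=(j,b,i+1)$, then $s_i(c)$ is the first cell of $C(p(j),i)$.

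Add all the edges $m_c\to s_i(c)$. Add also an edge from $u_{i+1}$ to the first cell of $C(p_1,i)$, where $p_1$ is the pair containing variable 1. This replaces the edge $u_{i+1}\to a_i$ of Example 2.

Let $H_i$ consist of this last edge, the edges inside cells, the edges $m_c\to s_i(c)$, and the edges of $Q_i$. This graph is acyclic. An *$i$-route* is a path of $H_i$ to $v_\bot$ that starts in $u_{i+1}$ or in a cell player. Every $i$-route ends with $Q_i$.

A profile is *in phase $i$* if it uses all edges of $Q_i$. The paths $Q_i$ and $Q_{i+1}$ disagree at $a_i$, so a profile is in at most one phase. A profile in phase $i$, or an $i$-route, *displays $b$ for $j$* if, in it,
$$(j,b,i)\text{ is set, and }(j,1-b,i),\ (j,0,i-1),\ (j,1,i-1)\text{ are clear.}$$

**The preferences.** We permit the paths $Q_i$, their suffixes, and all $i$-routes, with two exceptions.

- An $i$-route from $u_{i+1}$ is forbidden unless it displays 1 for variable 1.
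- For $c=(j,b,i+1)$, an $i$-route starting with $c\to m_c$ is forbidden if it displays values $\alpha,\beta$ for the inputs $j',j''$ with $f_j(\alpha,\beta)=b$.

Permitted paths are ranked by next hop. Player $u_i$ prefers his chain to $v_\bot$, player $a_i$ prefers $u_i$, and player $c$ prefers $m_c$. Each $m_c$ ranks his successors in any strict order.

The exceptional routes start at states with no incoming edge in $H_i$, so (c) holds. Thus $\mathcal G_F$ is an N1TG. A route crosses at most nine cells, so it has at most 30 edges. A player has at most three successors and at most $2^9+2\cdot2^8=2^{10}$ permitted paths. The game can be built in polynomial time.

We shall repeatedly use the fact that an option can be an $i$-route only in a profile that is in phase $i$.

**Lemma 14.** *If $F$ is persistent, then $\mathsf{bP1}$ has a fair infinite path in $\mathcal G_F$.*

*Proof.* Every improving move in $\mathcal G_F$ is a best reply. Indeed, only the players $m_c$ can have three successors, and they never have two permitted options.

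Let $x$ witness persistence. Consider a profile with the following properties:

- the clock is in position $K_i$, with $u_i$ selecting his chain;
- the set cells of bank $i$ are exactly the cells $(j,x_j,i)$;
- bank $i+1$ is clear.

This profile is in phase $i$. Perform the following round, one move at a time.

1. Each $m_c$ moves to $s_i(c)$ if he is not already there, in reverse topological order of $H_i$. When his turn comes, this is his only permitted option.
2. Each set cell of bank $i-1$ becomes clear. Its new outcome is a permitted $i$-route through its preferred successor. The profile now displays $x_j$ for every $j$.
3. Each cell $(j,F(x)_j,i+1)$ becomes set. Its old outcome is forbidden by the second exception, and its new outcome is permitted.
4. The clock makes the four moves of Example 2. The first is improving because the route of $u_{i+1}$ displays $x_1=1$. The second is improving because the phase is not $i-1$, so the outcome of $u_i$ is forbidden. The last two are improving as before.

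The three properties now hold for $i+1$ and $F(x)$, which also witnesses persistence. So rounds can be repeated forever.

All clock players move infinitely often. No $m_c$ can improve after stage 1, and no player $c$ of bank $i-1$ can improve after stage 2. The players $\bar c$ have no choice. As $i$ runs through $\mathbb Z_3$, the path is fair. ∎

For the converse, take any cycle of $\mathsf{PC}$ in $\mathcal G_F$, and unroll it into a periodic sequence $(\sigma^t)_{t\in\mathbb Z}$.

**Lemma 15.** *All three phases occur in this sequence. Between a time in phase $i$ and a later time in phase $i-1$, there is a time in phase $i+1$ at which 1 is displayed for variable 1.*

*Proof.* We start with the second assertion. In phase $i$, player $a_{i-1}$ has his best path $a_{i-1}u_{i-1}v_\bot$. He cannot move while $u_{i-1}$ selects $v_\bot$. In phase $i-1$ he uses his other edge, so $u_{i-1}$ has moved to his chain in between. At the time of that move, $u_{i-1}$ had a permitted $(i-2)$-route as an option. The profile was therefore in phase $i-2=i+1$ and displayed 1 for variable 1.

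By periodicity, if two phases occur then all three do. Suppose, then, that for some $i$ no phase other than $i$ occurs. Call a player *frozen* if he never moves. We show that everybody is frozen, which is absurd.

If the set of successors giving a player a permitted option is constant, then he is frozen: each of his moves would go up in one fixed order, contradicting periodicity. This applies to $u_i$ and $u_{i-1}$, whose only permitted option is the direct one.

If $u_\ell$ is frozen, so is $a_\ell$. Indeed, the preferred option of $a_\ell$ is either always permitted, in which case he never leaves it, or never permitted, in which case he never moves to it. Hence all players of $Q_i$ are frozen.

Now treat the cell players and $u_{i+1}$ in reverse topological order of $H_i$. Apart from $u_{i+1}v_\bot$, their permitted options are $i$-routes. Once all later players in $H_i$ are frozen, an $i$-route that is an option at one time is an option at all times. So these players are frozen too. Finally, $a_{i+1}$ is frozen because $u_{i+1}$ is. ∎

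**Lemma 16.** *If $\mathsf{PC}$ has a cycle in $\mathcal G_F$, then $F$ is persistent.*

*Proof.* We first establish a rule for writing.

(W) If a cell $c=(j,b,\ell)$ goes from clear to set in the step leaving $\sigma^t$, then $\sigma^t$ is in phase $\ell-1$ and displays values $\alpha,\beta$ for $j',j''$ with $f_j(\alpha,\beta)=b$.

Indeed, the chosen option $c\,\bar c\,m_c\,\pi$ is permitted, so it is an $i$-route, where $i$ is the phase of $\sigma^t$. The current outcome $c\,m_c\,\pi$ is then an $i$-route as well, and would be better if it were permitted. So it falls under the second exception, which gives (W).

Discard the times that are in no phase, and group the others into maximal consecutive blocks of equal phase. By Lemma 15, these blocks can be numbered in order as $(B_r)_{r\in\mathbb Z}$, with $B_r$ in phase $r$ modulo 3.

By (W), no cell of bank $r$ becomes set between two times of $B_r$. Hence at most one value is displayed for a given variable $j$ during $B_r$. Denote it by $x^r_j$ when it exists. Let $J$ be the set of variables $j$ for which $x_j^r$ exists for all $r$. Lemma 15, applied to times in $B_{r-1}$ and $B_{r+1}$, shows that $1\in J$ and $x_1^r=1$ for all $r$.

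Let $j\in J$ and $r\in\mathbb Z$, and consider the cell $c=(j,x_j^{r+1},r+1)$. It is clear when a value is displayed for $j$ in $B_{r-1}$, because $r+1\equiv r-2 \pmod 3$. It is set when a value is displayed for $j$ in $B_{r+1}$. So it becomes set in between. By (W), this happens at a time of $B_r$, the values $x^r_{j'}$ and $x^r_{j''}$ exist, and
$$x_j^{r+1}=f_j(x^r_{j'},x^r_{j''}).$$
As $r$ is arbitrary, $j'$ and $j''$ belong to $J$.

Thus $J$ is closed under taking inputs, and the displayed values on $J$ evolve according to $F$. Extend $(x_j^0)_{j\in J}$ arbitrarily to some $x\in\{0,1\}^n$. Then $F^r(x)_1=x^r_1=1$ for all $r\geq0$. ∎

*Proof of Theorem 11.* A fair infinite $\mathsf{bP1}$ path is a fair infinite path of all four dynamics. An infinite path of any of them yields a cycle of $\mathsf{PC}$. By Lemmas 14 and 16, each of the eight properties therefore fails for $\mathcal G_F$ exactly when $F$ is persistent. Hardness follows from Lemma 13, since PSPACE is closed under complement.

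By Lemma 15, every cycle of $\mathsf{PC}$ in $\mathcal G_F$ has length at least three. So $\mathcal G_F$ has no SDW, by Theorem 3.

For membership, guess a nonempty closed walk of the dynamics step by step, storing its first and current profiles. For fairness, also record which players have moved or have been unable to improve, and require that all have. This uses polynomial space, and Savitch's theorem concludes. ∎

## 6 Perspectives

Three questions remain. First, for unfiltered N1TGs we have characterised termination of $\mathsf{PC}$ and fair termination of $\mathsf{bPC}$. We have no structural condition for fair termination of $\mathsf{PC}$ in a single such game. Second, we do not know the complexity of detecting an SDW in an unfiltered N1TG given only by its next-hop rankings. Third, the phases of our clock exclude one another because players see current routes. It would be interesting to know whether Theorem 11 survives when routes are advertised through message queues.

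## References

[1] T. Brihaye, G. Geeraerts, M. Hallet, B. Monmege and B. Quoitin. Dynamics on games: simulation-based techniques and applications to routing. FSTTCS 2019. Numbering follows arXiv:1910.00094.

[2] M. Chiesa, L. Cittadini, G. Di Battista, L. Vanbever and S. Vissicchio. Using routers to build logic circuits: how powerful is BGP? ICNP 2013.

[3] L. Cittadini, G. Di Battista, M. Rimondini and S. Vissicchio. Wheel + ring = reel: the impact of route filtering on the stability of policy routing. *IEEE/ACM Trans. Netw.*, 2011.

[4] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. SODA 2008.

[5] N. Feamster, R. Johari and H. Balakrishnan. Implications of autonomy for the expressiveness of policy routing. SIGCOMM 2005.

[6] J. Feigenbaum, V. Ramachandran and M. Schapira. Incentive-compatible interdomain routing. EC 2006.

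[7] T. G. Griffin, F. B. Shepherd and G. Wilfong. The stable paths problem and interdomain routing. *IEEE/ACM Trans. Netw.*, 2002.

[8] A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright. Dynamics at the boundary of game theory and distributed computing. arXiv:1509.02955.

[9] B. Laekhanukit, A. Vetta and G. Wilfong. Routing regardless of network stability. arXiv:1207.0043.

[10] M. Noual. Synchronism vs asynchronism in Boolean networks. arXiv:1104.4039.

[11] R. Sami, M. Schapira and A. Zohar. Searching for stability in interdomain routing. INFOCOM 2009.

[12] J. L. Sobrinho. An algebraic theory of dynamic network routing. *IEEE/ACM Trans. Netw.*, 2005.

[13] M. Suchara, A. Fabrikant and J. Rexford. BGP safety with spurious updates. INFOCOM 2011.

## A Appendix to Section 4

*Proof of Lemma 10.* We adapt the valency argument of [11, 8]. To *activate* a set $S$ of players is to let all its members who can improve take their best replies. Write $\sigma\cdot S$ for the result. By fair termination, a schedule that activates every player infinitely often reaches an equilibrium.

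Let $\operatorname{val}(\sigma)\ne\emptyset$ be the set of routings of the equilibria reachable from $\sigma$ under $\mathsf{bPC}$. Call $\sigma$ *decided* if this set is a singleton.

*Claim.* If $\sigma$ and $\sigma'$ differ at most at one player $v$, then $\operatorname{val}(\sigma)\cap\operatorname{val}(\sigma')\neq\emptyset$.

Activate the players one by one in round-robin order, from both profiles. While the profiles differ only at $v$, this player has the same options in both. If one of his options is ever permitted, activating $v$ at that point makes the profiles equal. Until then, by (c), no permitted option of any player passes through $v$. All players therefore have the same permitted options in both profiles and react identically. If $v$ never gets a permitted option, the two runs reach equilibria with the same routing. This proves the claim.

Suppose two equilibria have different routings. Any two profiles are joined by a sequence of changes at single players. By the claim, some profile is therefore undecided.

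Let $\sigma$ be undecided and let $v$ be a player. We show that some finite schedule whose last set contains $v$ leads from $\sigma$ to an undecided profile. Otherwise, $\rho\cdot(S\cup\{v\})$ is decided for every $S$ and every $\rho$ reachable from $\sigma$. Let $\chi(\rho)$ be the routing in $\operatorname{val}(\rho\cdot\{v\})$. Adding the members of $S$ one at a time and using the claim gives
$$\operatorname{val}(\rho\cdot(S\cup\{v\}))=\{\chi(\rho)\}.$$
The decided profiles $\rho\cdot(S\cup\{v\})$ and $(\rho\cdot S)\cdot\{v\}$ differ at most at $v$, so $\chi(\rho\cdot S)=\chi(\rho)$. Thus $\chi$ is constant on the profiles reachable from $\sigma$. At an equilibrium, $\chi$ is its routing. So $\sigma$ is decided, a contradiction.

Applying this to each player in turn, forever, gives a schedule that activates everybody infinitely often and stays among undecided profiles. It never reaches an equilibrium, which contradicts fair termination. ∎

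## B Appendix to Section 5

*Proof of Lemma 13.* Fix a deterministic polynomial-space machine and an input. Encode configurations by $m$ bits, with $m$ polynomial in the input size. Take polynomial-size circuits for the successor map $\mathrm{next}$ and the acceptance test $\mathrm{acc}$, where $\mathrm{next}$ fixes halting configurations. The input is accepted exactly when $\mathrm{next}^{2^m-1}(\mathrm{init})$ is accepting.

For a bit $z$, a word $y\in\{0,1\}^m$ and an $m$-bit counter $k$, put
$$g(z,y,k)=\begin{cases}(1,\mathrm{next}(y),k+1)&\text{if }k<2^m-1,\\ (\mathrm{acc}(y),\mathrm{init},0)&\text{otherwise.}\end{cases}$$
If the input is accepted, then $z=1$ along the whole orbit of $q=(1,\mathrm{init},0)$. Otherwise, every orbit reaches a triple $(\cdot,\mathrm{init},0)$, and has $z=0$ after $2^m$ further steps.

Take a polynomial-size circuit for $g$ with layers $0,\dots,D$, where each gate is a function of two arguments in the preceding layer. Identify the output layer $D$ with the input layer 0, and regard the gates as variables.

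For each gate, insert a pair of new variables that copy its two arguments, and make this its input pair. These copies form $D$ intermediate layers. Pair each original gate with a dummy variable whose function is constant, so that each copy also depends on a single pair. We obtain a paired network $F$ such that $F^{2D}$ acts on layer 0 as $g$. Let variable 1 be the bit $z$ of layer 0.

If the input is not accepted, every orbit of $F$ gives variable 1 the value 0 at some time. If it is accepted, initialise layer 0 with $q$, and every other layer with the values it takes when the circuit is evaluated on $q$. At time $t$, layer 0 then holds $g^{\lceil t/(2D)\rceil}(q)$, so variable 1 always equals 1. Hence $F$ is persistent exactly when the input is accepted. ∎
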